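\documentclass[final,5p,times,twocolumn]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem*{lemma-non}{Lemma}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\begin{frontmatter}

\title{A Time-Shift Proof of Constraint Satisfaction for the Continuous-Time ROTEC Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The command governor ROTEC of Hosseinzadeh, Sinopoli, Kolmanovsky, and Baruah computes its command with a continuous-time primal-dual flow. Its main guarantee is that a flow started at a feasible point can be stopped at any moment without violating a constraint. This paper proves that guarantee by comparing the trajectory with a time shift of itself. The proof needs only a starting command that satisfies the original constraints strictly, together with nonnegative starting multipliers. It also gives global existence and an explicit constraint margin that is uniform in time. When the tightened quadratic program is feasible, we further prove exponential convergence to an optimal primal-dual pair, at a rate that may depend on the initial condition. No constraint qualification is assumed. This second proof replaces the original one, which rests on an incorrect strong monotonicity lemma.
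\end{abstract}

\end{frontmatter}

\section{Introduction}
A controller that shares a processor with other tasks may be interrupted before its optimization has finished. Two questions then arise: 1) whether the unfinished solution is safe to apply; and 2) how quickly it improves with additional computing time. Hosseinzadeh, Sinopoli, Kolmanovsky, and Baruah \cite{ROTEC} studied both for the Command Governor (CG), and proposed a scheme named ROTEC. Robustness to early termination, the property that gives the scheme its name, is their Theorem~2. A simpler proof of that theorem is the subject of this paper.

\subsection{Prior Work on Robustness to Early Termination}
ROTEC runs the primal-dual gradient flow of a modified barrier function \cite{Polyak}. The feasibility proof in \cite{ROTEC} examines the derivative of this function near the boundary of the constraint set, where two diverging terms compete. To decide which one dominates, it needs a positive lower bound on the multipliers near the boundary. It must also exclude cancellation among the constraint normals, for which it uses a theorem of Alexandrov and a lemma on distances to cones.

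The construction was carried over to model predictive control in \cite{REAP}, and a discrete-time version with an adaptive gain is studied in \cite{Amiri2025}. The recent application \cite{Amiri2026} restates the continuous-time guarantees and refers to \cite{REAP} for their proofs. The safe gradient flow of \cite{Allibhoy} also preserves feasibility, but it is a different dynamical system.

\subsection{Prior Work on Primal-Dual Flows}
Primal-dual flows go back to \cite{Arrow}; see \cite{Cherukuri} for their asymptotic convergence when the constraint functions are finite everywhere. The underlying operator is monotone \cite{Rockafellar,Goebel}. Trajectories of a monotone flow do not move apart, and a time shift then shows that their speed does not increase \cite[Ch.~III]{Brezis}. The squared speed serves as a Lyapunov function in \cite{Feijer}.

For augmented Lagrangians, exponential convergence is proved under rank conditions in \cite{Qu,Tang}, using Lyapunov functions with a primal-dual cross term. In \cite{Ozaslan}, it is proved with the help of Hoffman's error bound \cite{Hoffman}.

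\subsection{Proposed Solution}
In ROTEC, each multiplier grows at least as fast as the logarithmic barrier of its constraint, up to a fixed gain. A trajectory approaching the boundary would therefore have unbounded speed. Since the speed cannot increase, the trajectory stays away from the boundary. This argument handles one constraint at a time, so corners of the constraint set need no special treatment.

\subsection{Contribution}
The contributions, both for the continuous-time flow, are: 1) a short proof of \cite[Theorem~2]{ROTEC}, with an explicit margin, for every strictly admissible starting command and nonnegative starting multipliers; and 2) a proof of the exponential convergence asserted in \cite[Theorem~1]{ROTEC}, assuming as in \cite{ROTEC} that the tightened problem is feasible. In the second result, the rate may depend on the initial condition, and so may the limiting multiplier if the optimal one is not unique.

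The simplification concerns the first result. Our convergence proof is longer than the one in \cite{ROTEC}, but the latter is not valid (see Remark~\ref{rem:false}).

Lemma~\ref{lem:distance} and the time shift are classical, and we prove what we need from them directly. The step that we have not seen elsewhere is to read the speed bound as a bound on the barrier. The convergence proof borrows the cross term from \cite{Qu,Tang}, uses Hoffman's bound as \cite{Ozaslan} does, and ends with an integral criterion of Datko's type \cite{Datko}.

\subsection{Organization}
Section~\ref{sec:PF} recalls the CG problem and the ROTEC flow. Section~\ref{sec:proof} contains the two theorems and their proofs, and Section~\ref{sec:conclusion} gives closing comments. The Appendix records the routine proof of local existence.

\subsection{Notation}
The time variable of the flow is $\eta$, and a dot denotes $d/d\eta$. The norm $\|\cdot\|$ is Euclidean, $\dist$ is the corresponding distance, and $\|x\|_Q^2=x^\top Qx$. Inequalities between vectors are componentwise.

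\section{Problem Formulation}\label{sec:PF}
This section restates the system of \cite{ROTEC} in compact notation.

\subsection{Conventional Command Governor}
Fix a sampling instant, with plant state $z$ and reference $r\in\mathbb{R}^m$. Under a constant command $v\in\mathbb{R}^m$, the prediction $\hat y_i(s|z,v)$ of the $i$-th output $s$ steps ahead is affine in $v$. Given output limits $\bar y_i$, a horizon $s^\ast$, and $\epsilon>0$, consider the slacks
\begin{align*}
&\bar y_i-\hat y_i(s|z,v),\qquad s=0,\dots,s^\ast,\\
&(1-\epsilon)\bar y_i-\hat y_i(\infty|z,v),
\end{align*}
for $i=1,\dots,m$, and list them as $c_1(v),\dots,c_q(v)$. We use only the fact that these functions are affine. For $Q=Q^\top$ positive definite, the CG problem \cite[Eq.~(12)]{ROTEC} is
\begin{align}\label{eq:CG}
\min_v\ \tfrac12\|v-r\|_Q^2\quad\text{s.t.}\quad c_j(v)\geq0,\ \forall j.
\end{align}

\subsection{Constraint Tightening}
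For $\beta>0$, the tightened problem \cite[Eq.~(13)]{ROTEC} is
\begin{align}\label{eq:tight}
\min_v\ \tfrac12\|v-r\|_Q^2\quad\text{s.t.}\quad c_j(v)\geq1/\beta,\ \forall j.
\end{align}
On the open convex set $\mathcal{D}:=\{v\mid c_j(v)>0,\ \forall j\}$, define the smooth convex functions
\begin{align}
g_j(v):=-\log\big(\beta c_j(v)\big),
\end{align}
and let $g=[g_1~\cdots~g_q]^\top$. In the notation of \cite{ROTEC}, $\beta c_j$ is $-\beta f_{is}+1$. The constraints of \eqref{eq:tight} now read $g(v)\leq0$.

\subsection{Continuous-Time Dynamical System}
For $\theta=(v,\lambda)\in\Theta:=\mathcal{D}\times\mathbb{R}^q_{\geq0}$, the modified barrier function is
\begin{align}
\mathcal{B}(\theta):=\tfrac12\|v-r\|_Q^2+\lambda^\top g(v).
\end{align}
With a gain $\sigma>0$, the ROTEC flow \cite[Eqs.~(17)--(19)]{ROTEC} is
\begin{align}
\dot v&=-\sigma\nabla_v\mathcal{B}(\theta)=-\sigma\Big(Q(v-r)+\sum_j\lambda_j\nabla g_j(v)\Big),\label{eq:v}\\
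\dot\lambda&=\sigma\big(g(v)+\Psi\big),\label{eq:lambda}
\end{align}
where $\Psi_j=-g_j(v)$ if $\lambda_j=0$ and $g_j(v)<0$, and $\Psi_j=0$ otherwise. Thus, $\Psi$ merely cancels some negative entries of $g(v)=\nabla_\lambda\mathcal{B}(\theta)$, and
\begin{align}\label{eq:facts}
\Psi\geq0,\qquad\lambda^\top\Psi=0,\qquad\|\dot\theta\|\leq\sigma\|\nabla\mathcal{B}(\theta)\|,
\end{align}
where $\nabla\mathcal{B}$ is the gradient in both variables.

A \textit{solution} is a locally absolutely continuous curve in $\Theta$ that satisfies \eqref{eq:v}--\eqref{eq:lambda} almost everywhere (a.e.). From each point of $\Theta$, a solution exists for a short time (see the Appendix).

\subsection{Goal of This Paper}
We must show that a solution can neither approach the boundary of $\mathcal{D}$ nor cease to exist. We allow any $\theta(0)\in\Theta$, that is, any point at which the flow is defined. This covers the feasible initial conditions of \cite{ROTEC}, whether feasibility is understood for \eqref{eq:tight} or, strictly, for \eqref{eq:CG}.

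\section{Proposed Solution: A Time-Shift Argument}\label{sec:proof}
We establish constraint handling (Theorem~\ref{thm:safe}) before convergence (Theorem~\ref{thm:conv}), because the latter needs the trajectory to exist for all time. Both rely on one inequality.

\subsection{Distance Between Two Solutions}

\begin{lemma}\label{lem:distance}
Let $\theta=(v,\lambda)$ and $\theta'=(v',\lambda')$ be solutions of \eqref{eq:v}--\eqref{eq:lambda} on a common interval, with projection terms $\Psi$ and $\Psi'$. Then, a.e.,
\begin{align}\label{eq:distance}
\frac{1}{2\sigma}\frac{d}{d\eta}\|\theta-\theta'\|^2\leq-\|v-v'\|_Q^2-\lambda^\top\Psi'\leq0.
\end{align}
\end{lemma}

\begin{proof}
Substitute \eqref{eq:v}--\eqref{eq:lambda} and use $\lambda^\top\Psi=(\lambda')^\top\Psi'=0$. The left-hand side becomes
\begin{align*}
&-\|v-v'\|_Q^2-\lambda^\top\Psi'-(\lambda')^\top\Psi\\
&-\sum_j\lambda_j\big[g_j(v')-g_j(v)-\nabla g_j(v)^\top(v'-v)\big]\\
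&-\sum_j\lambda'_j\big[g_j(v)-g_j(v')-\nabla g_j(v')^\top(v-v')\big].
\end{align*}
The brackets are nonnegative by convexity, and $\lambda,\lambda',\Psi,\Psi'\geq0$.
\end{proof}

\subsection{Constraint Handling}
The next theorem contains \cite[Theorem~2]{ROTEC}.

\begin{theorem}\label{thm:safe}
Let $\theta(0)\in\Theta$ and $M:=\|\nabla\mathcal{B}(\theta(0))\|$. Then \eqref{eq:v}--\eqref{eq:lambda} has a unique solution on $[0,\infty)$, and
\begin{align}\label{eq:margin}
c_j(v(\eta))\geq e^{-M}/\beta>0,\qquad\forall j,\ \forall\eta\geq0.
\end{align}
In particular, $v(\eta)$ is feasible for the CG problem \eqref{eq:CG} at every $\eta\geq0$.
\end{theorem}

\begin{proof}
Uniqueness follows from Lemma~\ref{lem:distance}. Let $[0,\bar\eta)$ be the maximal interval of existence. For $0\leq\eta<\eta+h<\bar\eta$,
\begin{align}
\sigma\int_\eta^{\eta+h}g_j(v(\tau))\,d\tau
&\leq\lambda_j(\eta+h)-\lambda_j(\eta)\nonumber\\
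&\leq\|\theta(\eta+h)-\theta(\eta)\|\nonumber\\
&\leq\|\theta(h)-\theta(0)\|\nonumber\\
&\leq\sigma\int_0^h\|\nabla\mathcal{B}(\theta(\tau))\|\,d\tau.\label{eq:chain}
\end{align}
The first and last steps use \eqref{eq:facts}. The third is Lemma~\ref{lem:distance} for the solutions $\theta(\cdot+h)$ and $\theta(\cdot)$.

Divide by $h$ and let $h\to0^+$. Both integrands are continuous, so $g_j(v(\eta))\leq M$, which is \eqref{eq:margin} on $[0,\bar\eta)$. The same limit gives $\|\dot\theta\|\leq\sigma M$ a.e. If $\bar\eta$ were finite, $\theta$ would therefore have a limit at $\bar\eta$. This limit would lie in $\Theta$ by \eqref{eq:margin}, and the solution could be continued from it. Hence, $\bar\eta=\infty$.
\end{proof}

\begin{remark}
If $\lambda_j(0)=0$ and $g_j(v(0))<0$, then $\lambda_j$ stays at zero for a short time. The entry $g_j$ can then be left out of the last line of \eqref{eq:chain}, and hence out of $M$. For example, if $\lambda(0)=0$ and $v(0)$ is feasible for \eqref{eq:tight}, then \eqref{eq:margin} holds with $M=\|Q(v(0)-r)\|$.
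\end{remark}

\begin{remark}
Theorem~\ref{thm:safe} does not require \eqref{eq:tight} to be feasible. It also holds for any convex $C^2$ cost $J$ and concave $C^2$ slacks $c_j$ on $\mathbb{R}^m$. The only change in the proof is that $\|v-v'\|_Q^2$ in Lemma~\ref{lem:distance} becomes $(\nabla J(v)-\nabla J(v'))^\top(v-v')\geq0$.
\end{remark}

\subsection{Convergence}
Suppose now that \eqref{eq:tight} is feasible. Let $v^\dag$ be its minimizer, and let $\mathcal{A}:=\{j\mid g_j(v^\dag)=0\}$ be the active set. For $\lambda\geq0$, define
\begin{align*}
p(\lambda)&:=Q(v^\dag-r)+\sum_{j\in\mathcal{A}}\lambda_j\nabla g_j(v^\dag),\\
w(\lambda)&:=-\lambda^\top g(v^\dag)\geq0.
\end{align*}
The optimal multipliers form the polyhedron
\begin{align*}
\Lambda:=\{\lambda\geq0\mid p(\lambda)=0,\ w(\lambda)=0\}.
\end{align*}
It is nonempty, because \eqref{eq:tight} has affine constraints and thus has Karush--Kuhn--Tucker multipliers, and because $\nabla g_j(v^\dag)=-\beta\nabla c_j$ for $j\in\mathcal{A}$. Each point of $\mathcal{S}:=\{v^\dag\}\times\Lambda$ is a constant solution of \eqref{eq:v}--\eqref{eq:lambda}, with projection term $-g(v^\dag)$.

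Before stating the theorem, we explain why a new proof is needed.

\begin{remark}\label{rem:false}
Lemma~1 of \cite{ROTEC} asserts that $(\nabla_v\mathcal{B},-\nabla_\lambda\mathcal{B})$ is strongly monotone. At $v=v^\dag$, the inequality stated there reads $w(\lambda)\geq\mu\|\lambda-\lambda^\dag\|^2$, with $\mu>0$ and $\lambda^\dag\in\Lambda$. Since $w$ is linear, this fails for large $\lambda$.

The estimate drawn from that lemma, \cite[Eq.~(29)]{ROTEC}, is exponential decay with prefactor one. It fails whenever $\mathcal{A}\neq\emptyset$. Indeed, start at the point obtained from $(v^\dag,\lambda^\dag)$ by increasing one multiplier $\lambda_j$ with $j\in\mathcal{A}$. Then $\dot\lambda_j(0)=0$, so the squared distance to $(v^\dag,\lambda^\dag)$ is positive and has zero right derivative at $\eta=0$.
\end{remark}

We use Hoffman's bound \cite{Hoffman}: if $P=\{x\mid Gx\leq d\}$ is nonempty, there is a constant $\kappa$ such that $\dist(x,P)\leq\kappa\|\max\{Gx-d,0\}\|$ for all $x$. Applied to $\Lambda$, it gives
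\begin{align}\label{eq:hoffman}
\dist(\lambda,\Lambda)\leq\kappa\big(\|p(\lambda)\|+w(\lambda)\big),\qquad\forall\lambda\geq0.
\end{align}

\begin{theorem}\label{thm:conv}
Suppose that \eqref{eq:tight} is feasible. For each $\theta(0)\in\Theta$, there are $\lambda^\dag\in\Lambda$ and $T>0$, both independent of $\sigma$, such that the solution of \eqref{eq:v}--\eqref{eq:lambda} satisfies, for all $\eta\geq0$,
\begin{align}\label{eq:rate}
\big\|\theta(\eta)-(v^\dag,\lambda^\dag)\big\|\leq4\dist(\theta(0),\mathcal{S})\,2^{-\sigma\eta/T}.
\end{align}
\end{theorem}

\begin{proof}
Rescale time so that $\sigma=1$. Along the solution, write $\tilde v=v-v^\dag$, $p=p(\lambda)$, $w=w(\lambda)$, and $\delta=\dist(\theta,\mathcal{S})$. Let $0\leq a\leq b$. Apply Lemma~\ref{lem:distance} on $[a,b]$, taking for $\theta'$ the point of $\mathcal{S}$ nearest to $\theta(a)$. This gives
\begin{gather}
\delta(b)\leq\delta(a),\qquad\|\theta(b)-\theta(a)\|\leq2\delta(a),\label{eq:fejer}\\
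\int_a^b\big(\|\tilde v\|_Q^2+w\big)\,d\eta\leq\tfrac12\delta(a)^2.\label{eq:energy}
\end{gather}
In particular, $\theta$ and $w$ are bounded. By \eqref{eq:margin}, $v$ and $v^\dag$ lie in a compact convex subset of $\mathcal{D}$, on which each $g_j$ and $\nabla g_j$ is Lipschitz. Below, $X\lesssim Y$ means that $X$ is at most a constant times $Y$, where the constant does not depend on $\eta$, $a$, or $b$.

We first bound the integral of $\|p\|^2$. By \eqref{eq:v},
\begin{align*}
\dot v+p={}&-Q\tilde v-\sum_{j\in\mathcal{A}}\lambda_j\big(\nabla g_j(v)-\nabla g_j(v^\dag)\big)\\
&-\sum_{j\notin\mathcal{A}}\lambda_j\nabla g_j(v).
\end{align*}
For $j\notin\mathcal{A}$, we have $\lambda_j\leq w/|g_j(v^\dag)|$, so $\|\dot v+p\|\lesssim\|\tilde v\|+w$. For $j\in\mathcal{A}$, we have $|\dot\lambda_j|\leq|g_j(v)-g_j(v^\dag)|$, so $\|\dot p\|\lesssim\|\tilde v\|$. Since $w^2\lesssim w$, it follows that a.e.
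\begin{align}
\tfrac12\|p\|^2+\frac{d}{d\eta}\big(\tilde v^\top p\big)
&\leq\tfrac12\|\dot v+p\|^2+\tilde v^\top\dot p\nonumber\\
&\lesssim\|\tilde v\|_Q^2+w.\label{eq:cross}
\end{align}
Moreover, $|\tilde v^\top p|\lesssim\delta^2$, because $\|\tilde v\|\leq\delta$ and $p$ is affine and vanishes on $\Lambda$. Integrating \eqref{eq:cross} and using \eqref{eq:fejer}--\eqref{eq:energy} gives $\int_a^b\|p\|^2d\eta\lesssim\delta(a)^2$.

By \eqref{eq:hoffman}, $\delta^2\lesssim\|\tilde v\|_Q^2+w+\|p\|^2$. Hence, for some $L>0$ independent of $a$ and $b$,
\begin{align}
(b-a)\,\delta(b)^2\leq\int_a^b\delta^2\,d\eta\leq L\,\delta(a)^2.
\end{align}
With $T:=4L$, we get $\delta(a+T)\leq\delta(a)/2$ for every $a$, and so $\delta(\eta)\leq2^{1-\eta/T}\delta(0)$. By \eqref{eq:fejer}, $\theta$ converges to a point of the closed set $\mathcal{S}$, and $\theta(\eta)$ is within $2\delta(\eta)$ of that point. This proves \eqref{eq:rate}.
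\end{proof}

\begin{remark}
If the optimal multiplier is unique, as the notation of \cite{ROTEC} presumes, Theorem~\ref{thm:conv} gives the assertion of \cite[Theorem~1]{ROTEC}. Otherwise, the limiting multiplier must depend on the initial condition, since every point of $\mathcal{S}$ is an equilibrium.
\end{remark}

\section{Conclusion}\label{sec:conclusion}
The continuous-time ROTEC flow, started at any point where it is defined, keeps a positive margin from every CG constraint. The proof consists of a convexity inequality and the chain \eqref{eq:chain}, which bounds each barrier term by the initial gradient norm. When the tightened problem is feasible, the same convexity inequality, a cross term, and Hoffman's bound give exponential convergence, with a rate that may depend on the initial condition. The margin can be very small, and neither theorem covers a discretization of the flow.

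\section*{Appendix}
Local existence is standard (cf.\ \cite{Cherukuri}) and is taken for granted in \cite{ROTEC}. For completeness, we derive it from Picard iteration and Skorokhod's reflection formula \cite{Skorokhod}.

\begin{lemma-non}
For each $\theta(0)\in\Theta$, system \eqref{eq:v}--\eqref{eq:lambda} has a solution on $[0,h]$ for some $h>0$.
\end{lemma-non}

\begin{proof}
Let $K\subset\mathcal{D}$ be a closed ball of positive radius centered at $v(0)$, and let $0<h\leq1$. For a continuous $u:[0,h]\to K$, set
\begin{align*}
\xi_j(\eta)&:=\lambda_j(0)+\sigma\int_0^\eta g_j(u(\tau))\,d\tau,\\
\lambda^u_j(\eta)&:=\xi_j(\eta)+\max_{0\leq\tau\leq\eta}\max\{-\xi_j(\tau),0\}.
\end{align*}
The function $\lambda^u_j$ is nonnegative, Lipschitz, and starts at $\lambda_j(0)$. Where it is positive, the running maximum is locally constant, so $\dot\lambda^u_j=\sigma g_j(u)$. At almost every point where it vanishes, $0=\dot\lambda^u_j\geq\sigma g_j(u)$. Thus, $(u,\lambda^u)$ satisfies \eqref{eq:lambda} a.e.

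The map $u\mapsto\lambda^u$ is bounded and Lipschitz in the supremum norm, uniformly in $h\leq1$. For small $h$, the map
\begin{align*}
u\mapsto v(0)-\sigma\int_0^{\,\cdot}\nabla_v\mathcal{B}\big(u(\tau),\lambda^u(\tau)\big)\,d\tau
\end{align*}
is therefore a contraction of $C([0,h],K)$ into itself. Its fixed point $v$ gives the solution $(v,\lambda^v)$.
\end{proof}

\end{document}
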